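\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\refpt}{p^{\mathrm{ref}}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\HV}{HV}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{A Lenstra-type theorem for approximating the hypervolume of multi-objective mixed-integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
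\maketitle

\begin{abstract}
In multi-objective two-stage robust optimization, a first-stage decision can be rated by the hypervolume of a nondominated set that is given only implicitly, by a mixed-integer linear program. We show that approximating this hypervolume is fixed-parameter tractable in the number~$k$ of integer variables alone. For a bounded rational program of encoding length~$L$, our randomized algorithm achieves relative error~$\eps$ using $2^{O(k)}\poly(L,1/\eps)$ bit operations and feasibility tests, each with at most $k+1$ integer variables. The number of objectives, the number of continuous variables, and the ranges of the integer variables are arbitrary. With a recent algorithm for mixed-integer feasibility, the total time is $2^{O(k)}\poly(L,1/\eps)$. The result holds for the volume of any set with a bounded rational mixed-integer linear formulation, and thus extends both Lenstra's theorem and the volume algorithm of Dyer, Frieze, and Kannan. We also give randomized approximation schemes for maximizing the worst-case hypervolume over a finite scenario set when few variables per stage are integer and either the second stage is continuous or the first stage is binary. In contrast, with a continuous first stage and an unbounded number of objectives, one binary second-stage variable makes this maximum NP-hard to approximate within some constant factor.
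\end{abstract}

\section{Introduction}\label{sec:intro}

Two-stage robust optimization~\cite{bental} models situations in which some decisions are taken before a scenario is revealed and the others afterwards. With several objectives, the second stage offers a whole set of nondominated outcomes. To compare first-stage decisions, one needs a number that expresses the quality of this set. A standard choice is the \emph{hypervolume}~\cite{zitzler}, the volume of the region that lies between the attainable outcomes and a reference point.

Kager and Thielen~\cite{kt} maximize the worst-case hypervolume of bi-objective two-stage robust mixed-integer programs (MIPs) by column-and-constraint generation. Their approach changes the usual hypervolume problem in an essential way: the input is a MIP instead of a list of points, and its nondominated set may be exponentially large or infinite. They discretize one objective, which gives an additive error and needs a number of subproblems that grows with the magnitude of the data. With $d$ objectives, the analogous grid has dimension $d-1$. This raises the question of how much harder it is to measure the nondominated set of a MIP than to solve the MIP for a single objective.

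For a single objective, Lenstra's theorem~\cite{lenstra} shows that the only source of intractability is the number of integer variables. We prove that the same is true for approximating the hypervolume, with any number of objectives.

The dominated region is a union of polytopes, one for each assignment of the integer variables. We call these polytopes \emph{slices}. Already for one integer variable, there can be exponentially many of them, and they may overlap. For a general union of this kind, neither relaxing integrality nor adding up the slices gives a useful estimate. Consider the set of all $p\in\R$ with $|p-z_1|\le\eta$ for some $z\in\{0,\dots,N\}^2$, where $\eta<1/2$. Its volume is $2\eta(N+1)$. The relaxation has volume $N+2\eta$, and the slice volumes sum to $2\eta(N+1)^2$. Here, $z_2$ should be relaxed and $z_1$ should not. In general, the directions to be relaxed are unknown and vary from one part of the feasible region to another.

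Our algorithm splits the integer assignments into few blocks. In each block, it relaxes integrality only inside the translates of one convex set, which we call a \emph{window}. The main inequality of the paper bounds the excess volume created by these local relaxations, independently of the number of objectives. Random sampling then removes the excess. Section~\ref{sec:fund} fixes the setting, Section~\ref{sec:alg} presents and analyzes the algorithm, Section~\ref{sec:robust} treats the robust problem, and Section~\ref{sec:concl} concludes.

\paragraph{Contributions.}
All results concern bounded programs with rational data. Let $T$ be a function such that the feasibility of a MIP with at most $k$ integer variables and encoding length~$L$ can be decided in time $T(k)\poly(L)$. By the recent preprint~\cite{singly}, one can take $T(k)=2^{O(k)}$. Our proofs use such an algorithm only as a black box.
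\begin{itemize}
\item A randomized algorithm that approximates the volume of any set represented by a MIP with $k$ integer variables to relative error~$\eps$ in time $2^{O(k)}T(k+1)\poly(L,1/\eps)$ (Theorem~\ref{thm:main}). This covers the hypervolume for any number of objectives (Corollary~\ref{cor:hv}). Conversely, every such algorithm decides feasibility.
\item A randomized approximation scheme with the same running time for maximizing the worst-case hypervolume when the second stage is continuous and $k$ first-stage variables are integer. A mixed-integer second stage with $k$ integer variables per scenario can be handled if the first stage consists of $n$ binary variables, at an additional factor~$2^n$ (Theorem~\ref{thm:robust}).
\item A proof that Lenstra's theorem does not extend to the maximization problem in general. If the number of objectives is part of the input, approximation within some constant factor is NP-hard with one scenario and one binary variable in the whole model (Proposition~\ref{prop:hard}).
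\end{itemize}

\subsection{Related literature}\label{sec:lit}

Quality indicators were used to choose robust first-stage decisions by Hollermann et al.~\cite{hollermann}, and the hypervolume model that we study is that of~\cite{kt}. Exact hypervolume computation is \#P-hard for explicit point sets when the number of objectives is part of the input~\cite{bf}; see~\cite{emmerich} for a recent overview. It is also \#P-hard for linear programs, since knapsack polytopes are reflected dominated regions~\cite{df}. Approximate Pareto sets~\cite{py} can be used to estimate the hypervolume, but their size is exponential in the number of objectives.

Dyer, Frieze, and Kannan~\cite{dfk} approximate the volume of a convex body in randomized polynomial time. This is the case $k=0$ of our theorem, and we use it as a subroutine. The closest result on non-convex sets is due to Bringmann and Friedrich~\cite{bf}, who extend the method of Karp, Luby, and Madras~\cite{klm} to unions of explicitly listed bodies; see also~\cite{shaw,banerjee}. If all $k$ integer variables are binary, listing the $2^k$ slices in their algorithm already gives a single-exponential bound. Our contribution concerns general integer variables, for which this list can have exponential length even when $k=1$.

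For implicitly given sets, Barvinok and Woods~\cite{bw} count projections of integer points exactly when the total dimension is fixed. Hashing reduces approximate counting to feasibility~\cite{stockmeyer,jvv} and has been applied to arithmetic constraints~\cite{cdm}. To measure a $d$-dimensional set in this way, however, one discretizes all $d$ coordinates, so the number of discrete variables grows with~$d$. The \emph{mixed-integer volume} studied in~\cite{bo,cristi,cheng} is the sum of the slice volumes and does not account for overlaps. We know of no earlier approximation scheme for the volume of the union that runs in polynomial time for fixed~$k$ and variable~$d$. For feasibility, Lenstra's bound was improved by Kannan~\cite{kannan}, by Reis and Rothvoss~\cite{rr}, and most recently in~\cite{singly}.

Several ingredients of our proof have a history. Cutting through central integer points is the method of Basu and Oertel~\cite{bo}, and the parity argument behind it goes back to Doignon~\cite{doignon}. Residue classes modulo a constant are used for integer programming in~\cite{der}. Our windows are scaled Macbeath regions~\cite{macbeath}. Maximizing a log-concave function through its powers underlies simulated annealing~\cite{kv}, and volume algorithms have been applied to two-stage stochastic programs in~\cite{dks}. The new elements are the overlap function that guides the cuts and the inequality of Proposition~\ref{prop:key}.

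\section{Fundamentals}\label{sec:fund}

This section introduces the problems and the known tools that we use. A \emph{polytope} is always given as a coordinate projection of a bounded set described by rational linear inequalities. Such descriptions are readily formed for intersections, Minkowski sums, and rational affine images. The letter~$L$ denotes the encoding length of the input of the procedure under discussion. \emph{Halfspaces} are closed, and the whole space counts as a halfspace. A convex body~$E$ is \emph{symmetric} if $E=-E$.

\subsection{Mixed-integer representable sets}

Let $K\subseteq\R^d\times\R^k$ be a polytope. Its description may contain any number of additional continuous variables. For $z\in\R^k$ and $Q\subseteq\R^k$, we write
\[
K_z:=\{p\in\R^d:(p,z)\in K\},\qquad K_Q:=\bigcup_{z\in Q}K_z .
\]

\begin{definition}
The set \emph{represented} by~$K$ is $A:=K_{\Z^k}$.
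\end{definition}

The function $z\mapsto\vol(K_z)$ is the \emph{slice function} of~$K$, and its \emph{domain} is the projection of~$K$ to~$\R^k$. We use the Pr\'ekopa--Leindler inequality~\cite{gardner}: if integrable functions $\varphi,\varphi_0,\varphi_1\ge0$ satisfy $\varphi(\frac{p+p'}2)^2\ge\varphi_0(p)\varphi_1(p')$ for all $p,p'$, then
\begin{equation}\label{eq:pl}
\Bigl(\int\varphi\Bigr)^2\ge\int\varphi_0\cdot\int\varphi_1 .
\end{equation}
By the Brunn--Minkowski inequality~\cite{gardner}, every slice function is log-concave.

\subsection{Multi-objective two-stage robust optimization}

Let $S$ be a finite, explicitly given set of scenarios. The first-stage set $\X\ne\emptyset$ and the second-stage sets $\Y^s(x)$ are defined by integrality conditions and by constraints that are jointly linear in~$x$ and~$y$. In scenario~$s$, the $d$ components of an affine map $f^s(x,y)$ are to be minimized.

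\begin{assumption}\label{ass:bounded}
All data are rational. The linear relaxations of~$\X$ and of the sets $\{(x,y):x\in\X,\ y\in\Y^s(x)\}$, $s\in S$, are bounded.
\end{assumption}

For a reference point $\refpt\in\mathbb{Q}^d$, the hypervolume for~$s$ and~$x$ is
\begin{equation}\label{eq:hv}
\HV^s(x):=\vol\{p\in\R^d: f^s(x,y)\le p\le\refpt\text{ for some }y\in\Y^s(x)\}.
\end{equation}
By compactness, this region does not change if only nondominated outcomes are used. The robust problem, introduced for $d=2$ in~\cite{kt}, is
\begin{equation}\label{eq:robust}
\OPT:=\max_{x\in\X}\ \min_{s\in S}\ \HV^s(x).
\end{equation}

\subsection{Algorithmic tools}\label{sec:tools}

We rely on the following results.
\begin{itemize}
\item[(P)] \emph{Polyhedral bounds}~\cite{schrijver,gls}. The vertices of a polytope have encoding length $\poly(L)$. Hence, it lies in a ball of radius $2^{\poly(L)}$, and its volume is zero or at least $2^{-\poly(L)}$. Its affine hull and separating hyperplanes can be computed in polynomial time. Two nonempty slices $K_z,K_{z'}$ have Hausdorff distance at most $2^{\poly(L)}\|z-z'\|$. Consequently, a slice function is $2^{\poly(L)}$-Lipschitz on its domain.
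\item[(V)] \emph{Volumes and samples}~\cite{dfk}. The volume of a polytope can be estimated within a factor $1+\delta$ in randomized time $\poly(L,1/\delta)$. If the volume is positive, one can generate in time $\poly(L,b,1/\delta)$ a rational point that, with probability at least $1-\delta$, lies within distance $2^{-b}$ of an exactly uniform point. For this, one repeatedly halves a bounding box and chooses a half with probability proportional to the estimated volume of the polytope in it.
\item[(E)] \emph{The central-cut ellipsoid method}~\cite[Theorem~3.2.1]{gls}. Let a closed convex set lie in a known ball. Suppose that, at each current center, a cut through the center that retains the set is supplied to a requested number of bits. Then, after a number of steps polynomial in~$b$ and the input size, the set lies in an ellipsoid of volume at most $2^{-b}$. All numbers have polynomial length.
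\end{itemize}

We measure our procedures in \emph{oracle time}. This counts bit operations, including those needed to write down queries to an oracle that decides the feasibility of MIPs with at most $k+1$ integer variables. The next lemma is standard~\cite{stockmeyer,jvv}. Appendix~\ref{app:count} gives a proof that keeps track of the number of integer variables.

\begin{lemma}\label{lem:count}
Let $R\subseteq\R^k$ be a polytope and $\delta\in(0,1]$. In randomized oracle time $\poly(L,1/\delta)$, one can estimate $|R\cap\Z^k|$ within a factor $1+\delta$. If this set is nonempty, one can also draw one of its points with probabilities within a factor $1+\delta$ of uniform.
\end{lemma}

Taking the median of $O(b)$ runs reduces the failure probability of a volume estimate or a count to~$2^{-b}$. We choose~$b$ so that the probability of any such failure during an entire algorithm is at most $1/100$. We then analyze the process in which failed estimates are replaced by exact values. It agrees with the actual process with probability at least $99/100$.

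\section{Algorithm}\label{sec:alg}

In this section, we approximate $\vol(A)$ for a polytope $K\subseteq\R^d\times\R^k$ with $d,k\ge1$. Let $Z$ be the projection of~$K$ to~$\R^k$. For $y,v\in\R^k$, define
\begin{equation}\label{eq:functions}
g(y):=\vol(K_y),\qquad
\psi(y,v):=\vol(K_{y+v}\cap K_{y-v}),\qquad
\Phi(y):=\int_{\R^k}\psi(y,v)\,dv .
\end{equation}
Note that $\psi(y,0)=g(y)$. We call~$\Phi$ the \emph{overlap function}. Both $\psi$ and~$\Phi$ are slice functions of the polytope $\{(p,v,y):(p,y\pm v)\in K\}$, with parameters $(y,v)$ and~$y$, respectively. Thus, all three functions are log-concave.

\subsection{Algorithm outline}

Algorithm~\ref{alg:main} treats each residue class modulo~$4$ separately. It splits the integer points of the class into blocks, each with a center at which~$\Phi$ is nearly maximal over a halfspace containing the block (Section~\ref{sec:decomp}). One random sample at the center determines a window~$E$ that works for the whole block (Section~\ref{sec:windows}). The convex sets $K_{w+E}$ then take the place of the slices. A second decomposition provides piecewise constant upper bounds on their volumes, which allow efficient sampling. As in~\cite{klm}, double counting is avoided by attributing each $p\in A$ to one slice, namely that of
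\[
\zeta(p):=\text{the lexicographically smallest }z\in\Z^k\text{ with }p\in K_z .
\]
The parameters are specified in Section~\ref{sec:correct}.

\begin{algorithm}
\caption{Window decomposition algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A polytope $K\subseteq\R^d\times\R^k$ and $\eps\in(0,1)$.
\Statex \textbf{Output:} An estimate of $\vol(A)$.
\State Relax all inequalities slightly, so that $\Phi>0$ on $Z\cap\Z^k$.
\For{each coset $\Lambda$ of $4\Z^k$ in $\Z^k$}
\State Decompose $Z\cap\Lambda$ with respect to $\Phi$ (Lemma~\ref{lem:decomp}).
\For{each resulting block $R\cap\Lambda$ with center $a$}
\State Compute a window $E$ at $a$ (Lemma~\ref{lem:window}).
\State Decompose $(R+E)\cap\Lambda$ with respect to $w\mapsto\vol(K_{w+E})$ (Lemma~\ref{lem:decomp}).
\State Estimate $\vol\{p\in A:\zeta(p)\in R\cap\Lambda\}$ by sampling $w$ and $p\in K_{w+E}$.
\EndFor
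\EndFor
\State \Return the sum of the estimates.
\end{algorithmic}
\end{algorithm}

\subsection{Halfspace decomposition}\label{sec:decomp}

Slice functions can be evaluated only approximately, and their gradients are not available. We first show that valid cuts can be computed nevertheless. Since Section~\ref{sec:robust} needs this for other functions as well, we isolate the relevant properties.

\begin{definition}
A function $\varphi\colon\R^n\to\R_{\ge0}$, given by an input of length~$L$ that includes a polytope called its domain, is \emph{accessible} if the following hold:
\begin{enumerate}
\item[(i)] It is log-concave, vanishes outside its domain, and is $2^{\poly(L)}$-Lipschitz on its domain.
\item[(ii)] Its maximum over any polytope~$R$ can be estimated within a factor $1+\delta$ in randomized time polynomial in~$L$, $1/\delta$, and the encoding length of~$R$.
\end{enumerate}
\end{definition}

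\begin{lemma}\label{lem:access}
Slice functions of polytopes are accessible.
\end{lemma}

\begin{proof}
Only (ii) remains to be shown. Let $\varphi$ be the slice function of $Q\subseteq\R^{m}\times\R^n$. We intersect~$R$ with the domain and pass to coordinates of the affine hull. If at most one point remains, (V) suffices. Otherwise, $R$ is full-dimensional. For a positive integer~$N$, the mean of $\varphi^N$ over~$R$ equals
\[
\mu:=\frac{\vol\{(p_1,\dots,p_N,x):x\in R,\ (p_i,x)\in Q\text{ for all }i\}}{\vol(R)},
\]
which can be estimated by~(V). Let $x^*$ maximize~$\varphi$ on~$R$. For $x\in R$ and $\eta\in(0,1)$, the slice at $(1-\eta)x^*+\eta x$ contains a translate of $(1-\eta)Q_{x^*}$. Hence,
\begin{equation}\label{eq:shrink}
\varphi\ge(1-\eta)^m\varphi(x^*)\quad\text{on }(1-\eta)x^*+\eta R .
\end{equation}
With $\eta=1/(2mN)$, this gives $\frac12(2mN)^{-n}\varphi(x^*)^N\le\mu\le\varphi(x^*)^N$. Thus, $\mu^{1/N}$ has the required accuracy for some $N=\poly(m,n,1/\delta)$.
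\end{proof}

\begin{lemma}\label{lem:cut}
Let $\varphi$ be accessible, and let $a\in\mathbb{Q}^n$, $\delta\in(0,1]$, and a rational $\theta>0$ be given. In randomized time polynomial in the input length and $1/\delta$, one can find $c\in\Z^n$ such that
\[
\varphi\le(1+\delta)\varphi(a)+\theta\quad\text{on }H_c:=\{x:c^\top x\le c^\top a\}.
\]
\end{lemma}

\begin{proof}
If $a$ lies outside the domain, we separate it strictly from the domain. Otherwise, we compute a number~$\ell$ with $\varphi(a)+\theta/2\le\ell\le(1+\delta/4)\varphi(a)+\theta/2$. The set $C:=\{\varphi\ge\ell\}$ is compact and convex. By the Lipschitz bound, all its points have distance between $2^{-\poly(L)}$ and $2^{\poly(L)}$ from~$a$. Therefore,
\[
C^*:=\{c:\|c\|\le2,\ c^\top(x-a)\ge0\text{ for all }x\in C\}
\]
contains a ball of radius $2^{-\poly(L)}$. This is clear if $C=\emptyset$. Otherwise, center the ball at the unit vector pointing from~$a$ to the nearest point of~$C$.

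We apply (E) to~$C^*$. Let $c$ be the current center. Estimating the maximum of~$\varphi$ on~$H_c$ certifies either that it is at most $(1+\delta/2)\ell$ or that it is at least $(1+\delta/4)\ell$. In the first case, we scale~$c$ to an integer vector and return it, since $(1+\delta/2)\ell\le(1+\delta)\varphi(a)+\theta$.

In the second case, we repeatedly halve a box containing the domain. Each time, we keep the half whose intersection with~$H_c$ has the larger estimated maximum. There are polynomially many halvings, so the estimates can be made accurate enough to lose a factor of at most $1+\delta/4$ in total. This locates a point $x\in C\cap H_c$ to the requested number of bits. Since $c'^\top(x-a)\ge0\ge c^\top(x-a)$ for all $c'\in C^*$, the vector $x-a$ defines a central cut that retains~$C^*$. Its length is at least $2^{-\poly(L)}$, so its direction is known to the required precision as well.

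By the lower bound on $\vol(C^*)$, the first case occurs after polynomially many steps.
\end{proof}

Cutting through random integer points now yields a decomposition into few blocks.

\begin{lemma}\label{lem:decomp}
Let $\varphi$ be accessible on~$\R^k$, let $R\subseteq\R^k$ be a polytope, and let $\Lambda$ be~$\Z^k$ or a coset of $4\Z^k$ in~$\Z^k$. Let $\delta,\beta\in(0,1]$ and $\theta>0$ be rational numbers that are part of the input. There is a randomized procedure with oracle time $2^{O(k)}\poly(L,1/\delta)$ that, with probability at least $1-\beta$, returns polytopes $R_j$, centers $a_j\in R_j\cap\Lambda$, and halfspaces $H_j\supseteq R_j$ such that
\begin{enumerate}
\item[(a)] the blocks $R_j\cap\Lambda$ partition $R\cap\Lambda$, and their number is at most a known bound $m=2^k\poly(L)$;
\item[(b)] $\varphi\le(1+\delta)\varphi(a_j)+\theta$ on~$H_j$;
\item[(c)] $\sum_j|R_j\cap\Lambda|\,\varphi(a_j)\le\frac{4m}{\beta}\sum_{z\in R\cap\Lambda}\varphi(z)$.
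\end{enumerate}
\end{lemma}

\begin{proof}
After an affine change of coordinates, $\Lambda=\Z^k$. Start with $Q_1:=R$, and write $U_j:=Q_j\cap\Z^k$. While $U_j\ne\emptyset$, draw $a_j\in U_j$ with probabilities within a factor~$2$ of uniform by Lemma~\ref{lem:count}. Obtain $c_j$ and $H_j$ from Lemma~\ref{lem:cut}, and set
\[
R_j:=Q_j\cap H_j,\qquad Q_{j+1}:=Q_j\cap\{x:c_j^\top x\ge c_j^\top a_j+1\}.
\]
Property~(b) holds by construction. The length of~$c_j$ is bounded independently of the earlier cuts, so the descriptions grow only additively.

Fix a round with $U:=U_j$. For $a\in U$, let $N(a)$ be the number of $z\in U$ with $2a-z\in U$. Any halfspace containing~$a$ contains at least $N(a)/2$ of these points. The midpoint of two points of~$U$ that are congruent modulo~$2$ belongs to~$U$. By the Cauchy--Schwarz inequality over the $2^k$ residue classes,
\[
\sum_{a\in U}N(a)=|\{(z,z')\in U^2:z\equiv z'\ (\mathrm{mod}\ 2)\}|\ge2^{-k}|U|^2 .
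\]
Thus, the round removes at least $2^{-k-2}|U|$ points in expectation. Let $N_0=2^{\poly(L)}$ be an upper bound on~$|U_1|$, and stop after $m:=\lceil2^{k+2}\ln(2N_0/\beta)\rceil$ rounds. The expected number of remaining points is then at most $\beta/2$, so (a) fails with probability at most~$\beta/2$.

Finally, in each round, the conditional expectation of $|U_j|\varphi(a_j)$ is at most $2\sum_{z\in U_1}\varphi(z)$. By Markov's inequality, (c) fails with probability at most~$\beta/2$.
\end{proof}

\subsection{Windows and relaxation error}\label{sec:windows}

A window at~$a$ is a symmetric polytope on which $\psi(a,\cdot)$ is uniformly large and which accounts for a substantial part of the integral~$\Phi(a)$.

\begin{lemma}\label{lem:window}
Let $a\in\Z^k$ with $\Phi(a)>0$, and let $\beta\in(0,1)$. In randomized time $\poly(L,1/\beta)$, one can compute a polytope $E\subseteq\R^k$ that, with probability at least $1-4\beta$, is a symmetric convex body satisfying
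\[
\psi(a,v)\ge\tau\quad\text{for all }v\in E,\qquad
\Phi(a)\le4\cdot128^k\beta^{-3}\,\tau\vol(E),
\]
where $\tau:=\beta^2g(a)/(4\cdot16^k)>0$.
\end{lemma}

\begin{proof}
For $p\in\R^d$, let $D(p):=\{v:(p,a\pm v)\in K\}$. This symmetric polytope is nonempty exactly if $p\in K_a$. Let $(p_0,v_0)$ be uniform in $\{(p,v):v\in D(p)\}$, and put $D:=D(p_0)$. The density of~$p_0$ on~$K_a$ is $\vol(D(p))/\Phi(a)$. Hence, with probability at least $1-\beta$,
\begin{equation}\label{eq:Dlarge}
\vol(D)\ge\beta\,\Phi(a)/g(a).
\end{equation}

The density of~$v_0$ is $\psi(a,v)/\Phi(a)$. Log-concavity gives $\sqrt{g(a)\psi(a,v)}\le\psi(a,v/2)$, so
\[
\Pr[\psi(a,v_0)<\tau]\le\frac{\sqrt{\tau/g(a)}}{\Phi(a)}\int\psi(a,v/2)\,dv=2^k\sqrt{\tau/g(a)}=2^{-k-1}\beta .
\]
Given~$p_0$, the point~$v_0$ is uniform in~$D$. By Markov's inequality, with probability at least $1-\beta$, the points~$v$ with $\psi(a,v)<\tau$ occupy less than a fraction $2^{-k-1}$ of~$D$. In this case, $\psi(a,\cdot)\ge\tau$ on $\frac12D$. Indeed, suppose that $\psi(a,v)<\tau$ for some $v\in\frac12D$. By log-concavity, the same holds for one of $v\pm u$ for every $u\in\frac12D$. It therefore holds on at least half of $v+\frac12D\subseteq D$, which is a contradiction.

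It remains to account for rounding. By~(V), we obtain a rational~$\tilde p$ within distance~$2^{-b}$ of~$p_0$ with probability at least $1-\beta$. The density of~$p_0$ is at most $2^{\poly(L)}$. For a suitable $b=\poly(L,\log(1/\beta))$, the probability that $p_0$ is within distance~$2^{-b}$ of the boundary of~$K_a$ is thus at most~$\beta$. Outside these exceptional events, $\tilde p\in K_a$. By~\eqref{eq:Dlarge} and~(P), the symmetric set~$D$ contains a ball of radius $\beta2^{-\poly(L)}$ around the origin. For sufficiently large~$b$ of the same order, the Hausdorff bound in~(P) then gives $\frac12D\subseteq D(\tilde p)\subseteq2D$. We return $E:=\frac14D(\tilde p)$. Since $\frac18D\subseteq E\subseteq\frac12D$, both claims follow.
\end{proof}

The next proposition is the core of the analysis. It shows that a window at~$a$ can be used throughout any convex set on which~$\Phi$ is not much larger than at~$a$. The factor~$M$ in the bound is the number of translated windows that cover each point of the residue class of~$a$. The bound does not depend on~$d$.

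\begin{proposition}\label{prop:key}
Let $H\subseteq\R^k$ be convex, let $a\in H\cap\Z^k$, and let $E\subseteq\R^k$ be a symmetric convex body. Suppose that $\tau,\sigma>0$ satisfy
\begin{equation}\label{eq:hyp}
\psi(a,v)\ge\tau\quad\text{for all }v\in E,\qquad
\Phi(x)\le\sigma\tau\vol(E)\quad\text{for all }x\in H .
\end{equation}
Let $W:=(H+E)\cap(a+4\Z^k)$ and $M:=|E\cap4\Z^k|$. Then
\[
\sum_{w\in W}\vol(K_{w+E})\le2^{20k}\sigma^6M\vol(A).
\]
\end{proposition}

\begin{proof}
For $e\in E$, we have $g(a+e)\ge\psi(a,e)\ge\tau$. Since $(a+u,v)$ is the midpoint of $(a+2u,0)$ and $(a,2v)$, log-concavity yields
\begin{equation}\label{eq:near}
\psi(a+u,v)\ge\tau\qquad\text{for all }u,v\in\tfrac12E .
\end{equation}
Put $H':=H+\frac12E$ and $M':=|E\cap\Z^k|$. If $v,v'\in E\cap\Z^k$ are congruent modulo~$8$, then $(v-v')/2\in E\cap4\Z^k$. Hence, $M'\le8^kM$.

\emph{Step 1 (overlaps are small).}
We claim that every $y\in H'$ satisfies
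\begin{equation}\label{eq:step1}
g(y)\le16^k\sigma^2\tau,\qquad\sum_{v\in\Z^k}\psi(y,v)\le16^k\sigma^2M'\tau .
\end{equation}
Write $y=y_0+u$ with $y_0\in H$ and $u\in\frac12E$, and let $x:=(y_0+a)/2\in H$. For $v\in\Z^k$ and $e\in\frac12E$, the midpoint of $(y,v)$ and $(a-u,e)$ is $(x,\frac{v+e}2)$. By~\eqref{eq:near},
\[
\psi(x,\cdot)\ge\sqrt{\tau\,\psi(y,v)}\quad\text{on }\tfrac12v+\tfrac14E .
\]
Each of these sets has volume $4^{-k}\vol(E)$. If two of them meet, then $v-v'\in E$, so no point lies in more than~$M'$ of them. Integrating over one set or over all of them and using~\eqref{eq:hyp}, we obtain
\[
\max_{v\in\Z^k}\sqrt{\psi(y,v)}\le4^k\sigma\sqrt\tau,\qquad
\sum_{v\in\Z^k}\sqrt{\psi(y,v)}\le4^k\sigma M'\sqrt\tau .
\]
The first inequality for $v=0$ and the product of the two inequalities give~\eqref{eq:step1}.

\emph{Step 2 (a lower bound on the union).}
Let $\omega:=g\cdot\mathbf 1_{H'}$, which is log-concave, and let $G:=\sum_{y\in\Z^k}\omega(y)^2>0$. The function
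\[
\chi:=\sum_{y\in\Z^k}\omega(y)\mathbf 1_{K_y}
\]
vanishes outside~$A$ and has integral~$G$. We split it into $2^k$ sums according to the residue of~$y$ modulo~$2$. Ordered pairs of points with equal residues are exactly the pairs $(y+v,y-v)$ with $y,v\in\Z^k$. The Cauchy--Schwarz inequality, log-concavity, and~\eqref{eq:step1} give
\[
\int\chi^2\le2^k\sum_{y,v\in\Z^k}\omega(y+v)\,\omega(y-v)\,\psi(y,v)
\le2^k\sum_{y\in\Z^k}\omega(y)^2\sum_{v\in\Z^k}\psi(y,v)
\le32^k\sigma^2M'\tau G .
\]
Since $G^2=(\int\chi)^2\le\vol(A)\int\chi^2$, it follows that
\begin{equation}\label{eq:step2}
\sum_{y\in H'\cap\Z^k}g(y)^2=G\le32^k\sigma^2M'\tau\vol(A).
\end{equation}

\emph{Step 3 (an upper bound on one relaxation).}
Fix $w\in W$, and let $m:=(a+w)/2$ and $y_w:=(3a+w)/4$. We claim that
\begin{equation}\label{eq:step3}
\vol(K_{w+E})\le16^k\,g(y_w)^4/\tau^3 .
\end{equation}
For $x\in\{a,m\}$, define $\lambda_x(p):=\vol\{z\in x+E:(p,z)\in K\}$. If $p'\in K_{w+E}$, choose $z'\in w+E$ with $(p',z')\in K$. The map $z\mapsto(z+z')/2$ shows that $\lambda_m(\frac{p+p'}2)\ge2^{-k}\lambda_a(p)$ for every~$p$. We can therefore apply~\eqref{eq:pl} to $2^k\lambda_m$, $\lambda_a^2$, and the indicator function of $K_{w+E}$:
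\[
4^k\Bigl(\int\lambda_m\Bigr)^2\ge\vol(K_{w+E})\int\lambda_a^2 .
\]
By~\eqref{eq:near}, $\vol(K_z\cap K_{z'})\ge\tau$ for all $z,z'\in a+\frac12E$. Fubini's theorem gives
\[
\int\lambda_a^2=\int_{a+E}\int_{a+E}\vol(K_z\cap K_{z'})\,dz\,dz'\ge4^{-k}\tau\vol(E)^2 .
\]
For $e\in E$, the point~$y_w$ is the midpoint of $m+e$ and $a-e$, so $g(m+e)\le g(y_w)^2/\tau$. Hence,
\[
\int\lambda_m=\int_Eg(m+e)\,de\le\vol(E)\,g(y_w)^2/\tau .
\]
The last three displays imply~\eqref{eq:step3}.

\emph{Step 4 (summation).}
As $w\in a+4\Z^k$, the points~$y_w$ are distinct and integral. By the convexity of~$H$, they lie in $H+\frac14E\subseteq H'$. Combining~\eqref{eq:step3}, the first inequality of~\eqref{eq:step1}, and~\eqref{eq:step2}, we get
\[
\sum_{w\in W}\vol(K_{w+E})\le\frac{16^k\cdot256^k\sigma^4}{\tau}\sum_{y\in H'\cap\Z^k}g(y)^2\le2^{17k}\sigma^6M'\vol(A).
\]
The claim follows from $M'\le8^kM$.
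\end{proof}

\subsection{Correctness and running time}\label{sec:correct}

We now combine the decomposition with the bound on the relaxation error.

\begin{theorem}\label{thm:main}
Let a bounded set $P\subseteq\R^d\times\R^k\times\R^n$ be given by rational linear inequalities of encoding length~$L$, and let
\[
A:=\{p\in\R^d:(p,z,y)\in P\text{ for some }z\in\Z^k,\ y\in\R^n\}.
\]
Given $\eps\in(0,1)$, a randomized algorithm returns a number in $[(1-\eps)\vol(A),(1+\eps)\vol(A)]$ with probability at least~$3/4$. Its oracle time is $2^{O(k)}\poly(L,1/\eps)$. Its total running time is thus $2^{O(k)}T(k+1)\poly(L,1/\eps)$, which is $2^{O(k)}\poly(L,1/\eps)$ with the feasibility algorithm of~\cite{singly}.
\end{theorem}

\begin{proof}
The case $k=0$ is~(V). Let $k\ge1$, and let $K$ be the projection of~$P$ to the coordinates $(p,z)$. If the oracle reports that $A=\emptyset$, we return zero.

\emph{Step 1 (perturbation).}
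By~(P), there is a known $\nu=2^{-\poly(L)}$ such that $\vol(A)=0$ or $\vol(A)\ge\nu$. Increase every right-hand side by $\eta\in(0,1]$. Since $P$ is nonempty and bounded, the result lies in a ball of radius $2^{\poly(L)}$, so only $2^{\poly(L)}$ integer vectors~$z$ matter. If $K_z=\emptyset$, the least increase that makes this slice nonempty is the positive value of a linear program, and hence is at least $2^{-\poly(L)}$. If $K_z\ne\emptyset$, its volume grows by at most $2^{\poly(L)}\eta$, by~(P) with~$\eta$ as a parameter.

We can therefore choose~$\eta$, of encoding length $\poly(L,\log(1/\eps))$, so that empty integer slices stay empty and $\vol(A)$ grows by at most $\eps\nu/8$. It suffices to estimate the new volume with relative error $3\eps/8$ and to replace an estimate below~$\nu/2$ by zero. From now on, all notation refers to the perturbed instance. Every $z\in Z\cap\Z^k$ is the projection of an interior point of~$K$. Thus, the values $\Phi(z)$ at these points and $\vol(A)$ are all bounded below by a known $\nu'=2^{-\poly(L)}$.

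\emph{Step 2 (blocks and windows).}
For each of the $4^k$ cosets of $4\Z^k$, apply Lemma~\ref{lem:decomp} to~$\Phi$ and~$Z$ with $\delta=1$, $\theta=\nu'$, and failure probability $4^{-k}/100$. This partitions $Z\cap\Z^k$ into blocks $B_i=R_i\cap\Lambda_i$, $i\in I$, where $|I|\le2^{O(k)}\poly(L)$ and $\Lambda_i=a_i+4\Z^k$. Moreover, $\Phi\le3\Phi(a_i)$ on a halfspace $H_i\supseteq R_i$.

Put $\beta:=1/(100|I|)$, and compute a window~$E_i$ at each~$a_i$ by Lemma~\ref{lem:window}. Then~\eqref{eq:hyp} holds for $H_i$, $a_i$, and~$E_i$ with $\sigma:=12\cdot128^k\beta^{-3}$. Define
\[
W_i:=(R_i+E_i)\cap\Lambda_i,\qquad M_i:=|E_i\cap4\Z^k|,\qquad h_i(w):=\vol(K_{w+E_i}).
\]
Proposition~\ref{prop:key} gives
\begin{equation}\label{eq:sumh}
\frac1{M_i}\sum_{w\in W_i}h_i(w)\le2^{20k}\sigma^6\vol(A).
\end{equation}

\emph{Step 3 (upper bounds for sampling).}
The function~$h_i$ is the slice function of $K+(\{0\}\times E_i)$. Apply Lemma~\ref{lem:decomp} to $h_i$, $R_i+E_i$, and~$\Lambda_i$, with $\delta=1$, failure probability~$\beta$, and $\theta_i>0$ so small that $\theta_i|W_i|\le\nu'$. This partitions~$W_i$ into sets~$W_{ij}$ with centers~$w_{ij}$. From an estimate of $h_i(w_{ij})$, compute~$u_{ij}$ with
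\[
2h_i(w_{ij})+\theta_i\le u_{ij}\le4h_i(w_{ij})+\theta_i .
\]
Then $h_i\le u_{ij}$ on~$W_{ij}$. Let $\gamma_{ij}:=|W_{ij}|\,u_{ij}/M_i$. By Lemma~\ref{lem:decomp}(c), inequality~\eqref{eq:sumh}, and the choice of~$\theta_i$, there is a known $\Gamma=2^{O(k)}\poly(L)$ with
\begin{equation}\label{eq:Gamma}
\sum_{i,j}\gamma_{ij}\le\Gamma\vol(A).
\end{equation}
Steps~2 and~3 fail with total probability at most $6/100$.

\emph{Step 4 (estimation).}
For $w\in W_i$, let
\[
A_{i,w}:=\{p\in A:\zeta(p)\in B_i\cap(w+E_i)\}\subseteq K_{w+E_i}.
\]
Each $z\in B_i$ lies in $w+E_i$ for exactly~$M_i$ points $w\in\Lambda_i$, and all of them belong to~$W_i$. Consequently,
\begin{equation}\label{eq:identity}
\vol(A)=\sum_i\frac1{M_i}\sum_{w\in W_i}\vol(A_{i,w})=\sum_{i,j}\gamma_{ij}\pi_{ij},
\qquad
\pi_{ij}:=\frac1{|W_{ij}|}\sum_{w\in W_{ij}}\frac{\vol(A_{i,w})}{u_{ij}} .
\end{equation}
We estimate each~$\gamma_{ij}$ with relative error $\eps/8$ by Lemma~\ref{lem:count}.

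The number~$\pi_{ij}$ is the mean of the following random variable with values in $[0,1]$. Draw $w\in W_{ij}$ uniformly. If $h_i(w)>0$, draw $p\in K_{w+E_i}$ uniformly, and output $h_i(w)/u_{ij}$ if $p\in A_{i,w}$. In all other cases, output zero. For rational~$p$, the membership test is a binary search for~$\zeta(p)$ with the oracle.

Lemma~\ref{lem:count} and~(V) simulate this variable with bias at most $\eps/(16\Gamma)$. To see that rounding~$p$ is harmless, note that membership in~$A_{i,w}$ depends only on which integer slices contain~$p$. The points within distance~$2^{-b}$ of the boundary of one of these $2^{\poly(L)}$ convex sets have total volume at most $2^{\poly(L)-b}$. By~(P), a positive value $h_i(w)$ exceeds this by any desired factor~$2^{b'}$ once $b$ is a suitable polynomial in~$b'$ and the description length of $K_{w+E_i}$.

By Hoeffding's inequality, $2^{O(k)}\poly(L)/\eps^2$ samples determine all~$\pi_{ij}$ with additive error $\eps/(8\Gamma)$, except with probability $1/100$. By~\eqref{eq:Gamma} and~\eqref{eq:identity}, the resulting estimate of $\vol(A)$ has error at most
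\[
\frac\eps8\vol(A)+\Bigl(1+\frac\eps8\Bigr)\frac{\eps}{8\Gamma}\sum_{i,j}\gamma_{ij}\le\frac{3\eps}8\vol(A).
\]

Including the convention of Section~\ref{sec:tools}, the failure probability is below~$1/4$. The decompositions are nested only twice, so every description, and every oracle query, has length $2^{O(k)}\poly(L,1/\eps)$. The bounds on the running time follow.
\end{proof}

\section{Application to two-stage robust optimization}\label{sec:robust}

We first consider the evaluation of a given first-stage decision and then turn to Problem~\eqref{eq:robust}. Assumption~\ref{ass:bounded} is in force throughout.

\subsection{Evaluating a first-stage decision}

\begin{corollary}\label{cor:hv}
Suppose that each scenario has at most $k$ integer second-stage variables, and let a rational $x\in\X$ be part of the input. With probability at least~$3/4$, all values $\HV^s(x)$, $s\in S$, can be estimated with relative error~$\eps$ in time $2^{O(k)}T(k+1)\poly(L,1/\eps)$. In particular, this bound holds for the hypervolume of any bounded rational multi-objective MIP with $k$ integer variables.
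\end{corollary}

\begin{proof}
The region in~\eqref{eq:hv} has the form required in Theorem~\ref{thm:main}. For each scenario, take the median of $O(\log(2|S|))$ runs.
\end{proof}

Conversely, give an arbitrary bounded MIP the objectives $f=0$ and the reference point $(1,\dots,1)$. Its hypervolume is~$1$ if it is feasible and~$0$ otherwise. Thus, for randomized algorithms, hypervolume approximation and feasibility have the same dependence on~$k$, up to a factor $2^{O(k)}$ and one additional integer variable.

\subsection{Optimizing the first-stage decision}

\begin{theorem}\label{thm:robust}
In each of the following cases, a randomized algorithm finds, with probability at least~$3/4$, a decision $x\in\X$ with $\min_{s\in S}\HV^s(x)\ge(1-\eps)\OPT$. The numbers of objectives, scenarios, and continuous second-stage variables are arbitrary.
\begin{enumerate}
\item[(a)] The second stage is continuous, and the first stage has $k$ integer variables and any number of continuous variables. The running time is $2^{O(k)}T(k+1)\poly(L,1/\eps)$.
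\item[(b)] We have $\X\subseteq\{0,1\}^n$, and each scenario has at most $k$ integer second-stage variables. The running time is $2^{n+O(k)}T(k+1)\poly(L,1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(b), apply Corollary~\ref{cor:hv} to every $x\in\X$ with error~$\eps/2$ and with the failure probability reduced to $2^{-n-2}$. Return the decision with the best estimated worst case.

For~(a), extend~\eqref{eq:hv} to the linear relaxation of~$\X$. Then each $\HV^s$ is the slice function of a polytope. Let $Q$ be the intersection of their domains, and let $\varphi:=\min_s\HV^s$. This function is log-concave, vanishes outside~$Q$, and is $2^{\poly(L)}$-Lipschitz on~$Q$.

\emph{Step 1 (continuous maximization).}
Let $R\subseteq Q$ be a nonempty polytope, which we now count as part of the input. We find a point of~$R$ with value at least $(1-O(\delta))\varphi^*$, where $\varphi^*:=\max_R\varphi$, in time $\poly(L,1/\delta)$. Unless $R$ is a point, we may assume it to be full-dimensional. Let $x^*$ be a maximizer. The argument for~\eqref{eq:shrink} applies to each $\HV^s$ and shows that $\varphi\ge(1-\eta)^d\varphi^*$ on $(1-\eta)x^*+\eta R$.

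If $\varphi^*=0$, any point of~$R$ will do, so suppose that $\varphi^*>0$. Then $\varphi$ is positive at all interior points of~$R$, including one of polynomial encoding length. By~(P), $\varphi^*\ge\nu$ for a known $\nu=2^{-\poly(L)}$. Moreover, for $\eta=\delta/d$, the set $R^*:=(1-\eta)x^*+\eta R$ has volume at least $2^{-\poly(L,1/\delta)}$, and $\varphi\ge(1-\delta)\varphi^*$ on it.

Run the ellipsoid method. At a center $x\notin R$, separate $x$ from~$R$. At a center $x\in R$, use~(V) to choose a scenario~$s$ with $\HV^s(x)\le(1+\delta)\varphi(x)$. Lemma~\ref{lem:cut} for $\HV^s$ gives a halfspace~$H_c$ through~$x$ on which
\[
\varphi\le\HV^s\le(1+\delta)^2\varphi(x)+\delta\nu .
\]
Cut this halfspace off, or stop if $c=0$. By~(E), one of these halfspaces meets~$R^*$ within polynomially many steps. The corresponding center satisfies $(1+\delta)^2\varphi(x)\ge(1-2\delta)\varphi^*$. We return the point with the best estimated value among the centers in~$R$ and one arbitrary point of~$R$.

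\emph{Step 2 (integer variables).}
If $Q$ contains no point of~$\X$, then $\OPT=0$, and we return any point of~$\X$. Otherwise, Step~1 settles the case $k=0$. For $k\ge1$, write $x=(u,z)$ with integer part~$z$, and define $F(z):=\max_u\varphi(u,z)$. Its domain~$Q'$ is the projection of~$Q$. The function~$F$ is log-concave, and it is $2^{\poly(L)}$-Lipschitz on~$Q'$ by the Hausdorff bound in~(P). Step~1 estimates its maximum over any polytope. Hence, $F$ is accessible.

As in Step~1, either $\OPT=0$ or $\OPT\ge\nu$ for a known $\nu=2^{-\poly(L)}$. Apply Lemma~\ref{lem:decomp} to $F$, $Q'$, and~$\Z^k$ with $\theta=\delta\nu$ and $\beta=1/10$. If $\OPT>0$, the integer part of an optimal decision lies in some~$H_j$, so $\OPT\le(1+\delta)F(a_j)+\delta\OPT$. For every~$j$, apply Step~1 to $Q\cap\{z=a_j\}$, and return the point with the best estimated value. It belongs to~$\X$ and has value $(1-O(\delta))\OPT$. It remains to choose~$\delta$ as a small constant multiple of~$\eps$.
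\end{proof}

\subsection{Limits of tractability}

In Theorem~\ref{thm:robust}(b), the first stage is binary. The next result shows what happens without this restriction. Part~(a) is specific to the hypervolume, since with one objective those instances reduce to two linear programs. Part~(b) restates a known hardness result for feasibility.

\begin{proposition}\label{prop:hard}
\leavevmode
\begin{enumerate}
\item[(a)] There is an $\eps_0>0$ such that approximating $\OPT$ with relative error~$\eps_0$ is NP-hard when the number of objectives is part of the input. This holds even with one scenario, a continuous first stage, and a second stage whose only integer variable is binary.
\item[(b)] Deciding whether $\OPT>0$ is NP-hard when the number of scenarios is part of the input. This holds even with two objectives and a single, integer variable in each stage.
\end{enumerate}
\end{proposition}

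\begin{proof}
For~(a), take a graph with vertex set~$V$ and $m\ge2$ arbitrarily oriented edges. Let $\X:=[0,1]^V$ and $\Delta_e:=(x_i-x_j)/m$ for $e=(i,j)$. The second stage has a variable $z\in\{0,1\}$ and $2m$ variables $y_e^\pm\in[0,2]$, which are also the objectives. The constraints are
\[
y_e^\pm\ge1\pm\Delta_e-z,\qquad y_e^\pm\ge1\mp\Delta_e-(1-z),
\]
and the reference point is $(2,\dots,2)$. Since $|\Delta_e|\le1/2$, the dominated region is the union of two boxes with a common corner at the reference point. Their side lengths are $1\mp\Delta_e$ and $1\pm\Delta_e$, respectively. Using $\sum_e\Delta_e^2\le1/m$, we obtain, uniformly in~$x$,
\[
\HV(x)=2\prod_e(1-\Delta_e^2)-\prod_e(1-|\Delta_e|)^2=2-\exp\Bigl(-2\sum_e|\Delta_e|\Bigr)+O(1/m).
\]
The convex function $\sum_e|\Delta_e|$ attains its maximum at a vertex of the cube. This maximum is the fraction $\kappa\in[\frac12,1]$ of the edges in a maximum cut. Hence, $\OPT=2-\exp(-2\kappa)+O(1/m)$, and an estimate with relative error~$\eps_0$ determines~$\kappa$ up to $O(\eps_0+1/m)$. We can make~$m$ large by taking disjoint copies of the graph. For small~$\eps_0$, the claim follows because approximating the maximum cut within any constant factor below $17/16$ is NP-hard~\cite{hastad}.

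For~(b), it is NP-complete to decide, given pairs of positive integers $(\alpha_s,\beta_s)$, whether some integer~$x$ satisfies $x\not\equiv\alpha_s\pmod{\beta_s}$ for all~$s$~\cite[Problem~AN2]{gj}. Let $\X:=\{1,\dots,\prod_s\beta_s\}$ and
\[
\Y^s(x):=\{z\in\Z:1\le x-\alpha_s-\beta_sz\le\beta_s-1\}.
\]
With $f^s=0$ and $\refpt=(1,1)$, we have $\OPT=1$ if such an~$x$ exists and $\OPT=0$ otherwise.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that the hypervolume of a bounded rational MIP can be approximated at the cost of deciding feasibility, up to a polynomial factor, a factor that is single-exponential in the number of integer variables, and one additional integer variable. The number of objectives enters only polynomially. The argument does not use dominance, so it applies to the volume of every set with a bounded rational mixed-integer linear formulation.

For the robust problem, evaluation and optimization behave differently. With a continuous second stage and few integer first-stage variables, the worst-case hypervolume can also be maximized to any relative accuracy. With one binary second-stage variable, each decision can still be evaluated efficiently, but approximate maximization over a continuous first stage is NP-hard when there are many objectives.

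The results are of a theoretical nature. We have not optimized the constants or the degrees of the polynomials, and the algorithm gives no gain for second stages with many binary variables, such as the selection and assignment problems of~\cite{kt}. It would be interesting to know whether windows can be used in a practical evaluation step for column-and-constraint generation. Another question is whether Problem~\eqref{eq:robust} has a polynomial-time approximation scheme for arbitrarily many objectives when the numbers of scenarios, first-stage variables, and integer second-stage variables are all fixed.

\appendix

\section{Counting and sampling integer points}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $U:=R\cap\Z^k\subseteq[-B,B]^k$, where $B=2^{\poly(L)}$ is an integer. Generate a prime $q>(2B+1)^k$ of polynomial length, and draw $(\alpha_0,\alpha)\in\{0,\dots,q-1\}^{1+k}$ uniformly. The residues of $\alpha_0+\alpha^\top z$ modulo~$q$, for $z\in U$, are uniform and pairwise independent. Let $t$ range over~$q$ and the powers of two below~$q$, and put
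\[
U_t:=\{z\in U:0\le\alpha_0+\alpha^\top z-qj\le t-1\text{ for some }j\in\Z\}.
\]
This description has $k+1$ integer variables. Let $N:=\lceil200/\delta^2\rceil$. By bisecting boxes with the oracle, we can either list~$U_t$ or find that $|U_t|>N$, in oracle time $\poly(L,1/\delta)$. We return $q|U_t|/t$ for the largest~$t$ with $|U_t|\le N$, or zero if there is none. If $|U|\le N$, the answer is exact.

Suppose that $|U|>N$. The mean of~$|U_t|$ is $\mu_t:=t|U|/q$, and its variance is at most~$\mu_t$. By Chebyshev's inequality and a geometric sum, with probability at least $1-48/(\delta^2N)>3/4$, we have $\bigl||U_t|-\mu_t\bigr|\le\delta\mu_t/2$ for all~$t$ with $\mu_t\ge N/4$. Since $\mu_1<1$, $\mu_q>N$, and consecutive means differ by a factor of at most~$2$, some~$t$ satisfies $N/4\le\mu_t\le N/2$. For this~$t$, we have $|U_t|\le N$. The chosen value of~$t$ is at least as large, so its estimate is correct within a factor $1+\delta$.

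To sample, repeatedly split the current integer box into two disjoint boxes. Choose one with probability proportional to the estimated number of points of~$U$ in it. After $O(k\log(2B))$ steps, one point remains. If each estimate has relative error at most a small constant times $\delta/(k\log(2B))$, the probability of each point is within a factor $1+\delta$ of $1/|U|$.
\end{proof}

\end{document}
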